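# Generic and Smoothed Linear Convergence of the Improved Alternating Direction Method of Multipliers for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the alternating direction method of multipliers (ADMM) and of its convex combination variant (IADMM), without incoherence or random sampling. For every sampling pattern, both methods converge linearly from every starting point for almost all data. The same holds for almost every matrix of a given rank that nuclear norm minimization recovers. If both the data and the linear part of the objective receive Gaussian noise of size $\sigma$, then with high probability the perturbed problem is solved to accuracy $\varepsilon$ in $\mathrm{poly}(d,R/\sigma)\log(R/\varepsilon)$ iterations. Here $d$ is the dimension, and $R$ is assumed to bound the starting point and a saddle point. This holds for the sum of any two closed proper convex functions, and it follows from a sharp isolation theorem for maximal monotone operators. Finally, for fixed algorithm parameters, inverse polynomial noise on the data alone can leave the number of iterations exponential.

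**Keywords:** matrix completion, alternating direction method of multipliers, linear convergence, smoothed analysis

## 1. Introduction

Matrix completion asks for a low-rank matrix $X\in R^{m\times n}$ with prescribed entries on a nonempty index set $\Omega$. The convex model of Candès and Recht [9] is

$$\min\ \|X\|_*\quad\text{s.t.}\quad P_\Omega X=B,\tag{1}$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. It is an instance of

$$\min\ f(X)+g(W)\quad\text{s.t.}\quad X-W=0,\tag{2}$$

with $f=\|\cdot\|_*$ and $g$ the indicator function of $\{W:P_\Omega W=B\}$. Linear and semidefinite programs also have the form (2).

Chen, He and Yuan [10] solved (1) by ADMM. Yan, Zhang and Li [24] added the convex combination step of Malitsky [18] and obtained IADMM; see Chen, Gu and Yang [11] for this scheme on general separable problems. The convergence theorem of [24] allows every pattern and all data, but it gives no rate. The experiments there reach high accuracy quickly. It is natural to ask how typical this is when nothing is assumed about $\Omega$.

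Linear convergence of ADMM is known under a calmness condition on the optimality system (Han, Sun and Zhang [16]). Kang, Jiang and Yang [17] proved it locally for semidefinite programs when the limit is strictly complementary, and Ding, Lu and Yang [12] gave a local theory for conic programs. Such results depend on regularity hypotheses and on condition numbers that may be very large.

For perturbed problems, Mignot's differentiability theorem [19], combined with Rockafellar's analysis [21], gives an eventual linear rate for the proximal point method almost surely. It gives no bound on that rate. Genericity theorems for semialgebraic problems [8, 13] are also qualitative. Polynomial bounds with a $\log(1/\varepsilon)$ factor, in the spirit of Spielman and Teng [22], were obtained for first-order methods by Anagnostides and Sandholm [3] for matrix games and by Xiong [23] for linear programs. Both treat polyhedral problems with a random matrix.

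This paper proves three results for ADMM and IADMM.

1. **Polynomial smoothed complexity (Theorem 4.2).** Let $f,g$ be any closed proper convex functions on $R^d$. Tilt $f$ and translate $g$ by Gaussian vectors with coordinate variance $\sigma^2$. Except with probability $\delta$, if the start and a saddle point have norm at most $R$, the perturbed problem is solved to accuracy $\varepsilon\le R/2$ in $O\big((1+dR^2/(\sigma\delta)^2)\log(R/\varepsilon)\big)$ iterations. We know of no earlier bound of this kind for ADMM on (1) or on semidefinite programs.
2. **Generic linear convergence (Theorem 4.3).** For every $\Omega$, with the objective of (1) unchanged, convergence is linear for almost all $B$. It is also linear for almost every rank $r$ matrix that is the unique solution for its own data. The rate depends on the instance and the start. The limit need not be strictly complementary.
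3. **An exponential lower bound (Theorem 5.1).** For fixed parameters, there is a ball of $n\times n$ data, of inverse polynomial radius, on which the iterates started at zero stay far from all solutions for $2^n$ steps. Thus the tilt in the first result cannot be dropped.

The main tool is Theorem 4.1. It bounds the tail of the condition number of an arbitrary randomly shifted maximal monotone inclusion, and it is optimal up to an absolute constant. It is a continuous analogue of the isolation lemma [20]. Its proof draws on the geometric view of monotone maps in [1] and on the use of Gaussian maximal functions for Lipschitz estimates in [2].

## 2. Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. We take $m\le n$. The range of $P_\Omega$ is $R^\Omega$, the relative interior is ri, and $\phi=(\sqrt5+1)/2$. The vector $\zeta$ is standard Gaussian, with law $\gamma$. The functions $f,g$ are always closed, proper and convex.

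**Definition 2.1.** The optimality operator of (2) is the maximal monotone operator

$$\mathcal A(X,Y)=\big(\partial f(X)+Y\big)\times\big(\partial g^*(Y)-X\big).$$

Its zeros $z=(X,Y)$ are called saddle points, and they form a closed convex set $\mathcal Z$. The *error bound* holds on a set with constant $\kappa$ if $\operatorname{dist}(z,\mathcal Z)\le\kappa\|\nu\|$ for all $z$ in that set and all $\nu\in\mathcal Az$.

**Definition 2.2.** For $\|G\|_2\le1$, put

$$\Delta(X,G)=\|X\|_*-\langle G,X\rangle\ge0,\qquad \mathcal F(G)=\{X:\Delta(X,G)=0\},$$

$$\Lambda(G)=\begin{pmatrix}I&-G\\-G^{\rm T}&I\end{pmatrix}\succeq0 .$$

If the columns of $U,V$ are the singular vectors of $G$ for the singular value 1, then $\mathcal F(G)=\{USV^{\rm T}:S\succeq0\}$ and $\ker\Lambda(G)=\{(Ua,Va)\}$, with $a$ arbitrary.

We use the following published results.

**Lemma 2.1.**

(a) [6] Let $\mathcal A$ be maximal monotone, and let its domain meet the interior of a closed ball with normal cone operator $\mathcal N$. Then $F=(I+\mathcal A+\mathcal N)^{-1}$ is defined everywhere and $\langle Fw-Fw',w-w'\rangle\ge\|Fw-Fw'\|^2$. In particular, $F$ and $I-F$ are 1-Lipschitz.

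(b) [14, VIII.7] Let $\mathcal P_uD(w)=\mathbb E\,D(e^{-u}w+\sqrt{1-e^{-2u}}\,\zeta)$ be the Ornstein–Uhlenbeck semigroup. For bounded measurable $D\ge0$ and $\lambda>0$, the maximal ergodic inequality gives

$$\gamma\Big\{w:\sup_{\theta>0}\frac1\theta\int_0^\theta \mathcal P_uD(w)\,du>\lambda\Big\}\le\frac2\lambda\int D\,d\gamma .$$

(c) [5] If an affine space $\mathcal L$ meets the relative interior of a closed convex set $\mathcal C$, then on each bounded set $\operatorname{dist}(\cdot,\mathcal C\cap\mathcal L)$ is at most a constant times $\operatorname{dist}(\cdot,\mathcal C)+\operatorname{dist}(\cdot,\mathcal L)$.

(d) [4] A boundary point of a convex body that lies in a proper face of dimension at most $\ell$ is a limit of points lying in proper exposed faces of dimension at most $\ell$.

(e) [7] A semialgebraic function on $R^d$ is smooth on a dense open semialgebraic set. A semialgebraic subset with empty interior of a smooth semialgebraic manifold has measure zero.

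**Lemma 2.2.** Let $X=\sum_is_iu_iv_i^{\rm T}$ be a compact singular value decomposition, and let $\|G\|_2\le1$. Then

$$\sum_is_i^2\|Gv_i-u_i\|^2\le2\|X\|_2\Delta(X,G),\qquad \sum_is_i^2\|G^{\rm T}u_i-v_i\|^2\le2\|X\|_2\Delta(X,G).\tag{3}$$

Moreover, with a constant $K_G$ depending only on $G$,

$$\operatorname{dist}(X,\mathcal F(G))^2\le K_G\|X\|_*\Delta(X,G).\tag{4}$$

**Proof.** With $\omega_i=(u_i,v_i)$ we have

$$\Delta(X,G)=\sum_is_i(1-u_i^{\rm T}Gv_i)=\frac12\sum_is_i\,\omega_i^{\rm T}\Lambda(G)\omega_i.\tag{5}$$

Both $\|Gv_i-u_i\|^2$ and $\|G^{\rm T}u_i-v_i\|^2$ are at most $2(1-u_i^{\rm T}Gv_i)$, which gives (3).

Let $(Ua_i,Va_i)$ be the projection of $\omega_i$ onto $\ker\Lambda(G)$, and let $d_i$ be its distance from $\omega_i$. Then $\|a_i\|\le1$. The matrix $\sum_is_iUa_ia_i^{\rm T}V^{\rm T}\in\mathcal F(G)$ is therefore within $2\sum_is_id_i\le2(\|X\|_*\sum_is_id_i^2)^{1/2}$ of $X$. Since $d_i^2$ is at most a constant times $\omega_i^{\rm T}\Lambda(G)\omega_i$, (4) follows. ∎

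## 3. Algorithm

We state the method of [24] for problem (2).

**Algorithm 1 (IADMM).** Fix $\psi\in(1,\phi]$, step sizes $\tau,\beta>0$ with $\beta\tau<\psi$, and a symmetric operator $T\succeq0$. Given $X_0,W_0,Y_0$, put $Z_0=X_0$. For $k\ge1$ compute

$$\begin{aligned}
Z_k&=\tfrac{\psi-1}{\psi}X_{k-1}+\tfrac1\psi Z_{k-1},\\
X_k&=\arg\min_X\big\{f(X)+\langle Y_{k-1},X\rangle+\tfrac1{2\tau}\|X-Z_k\|^2\big\},\\
W_k&=\arg\min_W\big\{g(W)-\langle Y_{k-1},W\rangle+\tfrac\beta2\|X_k-W\|^2+\tfrac12\|W-W_{k-1}\|_T^2\big\},\\
Y_k&=Y_{k-1}+\beta(X_k-W_k).
\end{aligned}$$

**Algorithm 2 (ADMM).** Fix $\beta>0$. Use the last three updates with $Z_k=W_{k-1}$, $\tau=1/\beta$ and $T=0$.

**Remark 3.1.** All subproblems are solved exactly. For (1), the $X$-step is one singular value thresholding.

**Remark 3.2.** Every statement about iterates applies to both algorithms. The letters $C,C_0,C_1,\dots$ denote constants that depend only on $\psi,\tau,\beta$ and $\|T\|_2$, and $C$ may change from line to line. The error relative to $z=(X,Y)$ is

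$$\operatorname{err}_k(z)=\|X_k-X\|+\|W_k-X\|+\|Y_k-Y\|.$$

## 4. Convergence analysis

### 4.1. From an error bound to a rate

We need the descent inequality of [11, 24] with an approximate saddle point as reference. Let $\bar z=(\bar X,\bar Y)$. For Algorithm 1, put $\xi=\sqrt{\beta\tau/\psi}<1$ and

$$a_k(\bar z)=\tfrac{\psi}{\tau(\psi-1)}\|Z_{k+1}-\bar X\|^2+\|W_{k-1}-\bar X\|_T^2+\tfrac1\beta\|Y_{k-1}-\bar Y\|^2,$$

$$b_k=\tfrac{(1-\xi)\psi}\tau\|X_{k+1}-X_k\|^2+\|W_k-W_{k-1}\|_T^2+\tfrac{1-\xi}\beta\|Y_k-Y_{k-1}\|^2+\tfrac\psi\tau\|Z_{k+1}-X_k\|^2 .$$

For Algorithm 2, put

$$a_k(\bar z)=\beta\|W_{k-1}-\bar X\|^2+\tfrac1\beta\|Y_{k-1}-\bar Y\|^2,\qquad b_k=\beta\|W_k-W_{k-1}\|^2+\tfrac1\beta\|Y_k-Y_{k-1}\|^2 .$$

In both cases the subproblems give

$$G_k:=-Y_{k-1}-\tfrac1\tau(X_k-Z_k)\in\partial f(X_k),\qquad \tilde Y_k:=Y_k-T(W_k-W_{k-1})\in\partial g(W_k).$$

Thus $z_k=(X_k,\tilde Y_k)$ and $\nu_k=(G_k+\tilde Y_k,\,W_k-X_k)$ satisfy $\nu_k\in\mathcal Az_k$. We have $X_k-W_k=(Y_k-Y_{k-1})/\beta$, and Algorithm 1 has $X_k-Z_k=\psi(X_k-Z_{k+1})$. The triangle inequality then gives, for every $\bar z$,

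$$\begin{gathered}\|\nu_k\|\le C\sqrt{b_k},\qquad \|z_k-\bar z\|\le C\big(\sqrt{a_k(\bar z)}+\sqrt{b_k}\big),\\ \sqrt{a_k(\bar z)}+\operatorname{err}_k(\bar z)\le C\big(\|z_k-\bar z\|+\sqrt{b_k}\big).\end{gathered}\tag{6}$$

**Lemma 4.1.** If $\bar Y\in\partial g(\bar X)$ and $E-\bar Y\in\partial f(\bar X)$, then for $k\ge2$,

$$a_{k+1}(\bar z)\le a_k(\bar z)-b_k+2\|E\|\,\|X_k-\bar X\|.\tag{7}$$

**Proof.** Consider Algorithm 1. Adding three subgradient inequalities for $f$ gives

$$\langle G_k,X_{k+1}-X_k\rangle+\langle G_{k+1},\bar X-X_{k+1}\rangle+\langle E-\bar Y,X_k-\bar X\rangle\le0 .$$

Together with $\langle\tilde Y_k-\bar Y,W_k-\bar X\rangle\ge0$, this yields

$$\begin{aligned}\langle E,X_k-\bar X\rangle\le{}&\tfrac\psi\tau\langle X_k-Z_{k+1},X_{k+1}-X_k\rangle+\tfrac1\tau\langle X_{k+1}-Z_{k+1},\bar X-X_{k+1}\rangle\\&+\langle T(W_k-W_{k-1}),\bar X-W_k\rangle+\tfrac1\beta\langle Y_k-Y_{k-1},\bar Y-Y_k\rangle\\&+\langle Y_{k-1}-Y_k,X_{k+1}-X_k\rangle .\end{aligned}$$

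Expand the first four products on the right into squares, and substitute

$$\|X_{k+1}-\bar X\|^2=\tfrac\psi{\psi-1}\|Z_{k+2}-\bar X\|^2-\tfrac1{\psi-1}\|Z_{k+1}-\bar X\|^2+\tfrac1\psi\|X_{k+1}-Z_{k+1}\|^2 .$$

Bound the fifth product by $\frac\xi{2\beta}\|Y_k-Y_{k-1}\|^2+\frac{\xi\psi}{2\tau}\|X_{k+1}-X_k\|^2$. Twice the right side is then at most

$$a_k-a_{k+1}-b_k-\tfrac1\tau\big(1+\tfrac1\psi-\psi\big)\|X_{k+1}-Z_{k+1}\|^2 .$$

Since $\psi\le\phi$, (7) follows.

For Algorithm 2, $G_k=-Y_k-\beta(W_k-W_{k-1})$. Monotonicity of $\partial f$ at $X_k,\bar X$ and of $\partial g$ at $W_k,\bar X$ gives

$$a_{k+1}\le a_k-b_k-2\langle W_k-W_{k-1},Y_k-Y_{k-1}\rangle-2\langle E,X_k-\bar X\rangle .$$

For $k\ge2$, the first inner product is nonnegative by monotonicity of $\partial g$. ∎

The next step is the usual passage from an error bound to a linear rate; compare [16, 21].

**Lemma 4.2.** There is a constant $C_0$ with the following property. Let $\bar z\in\mathcal Z$ and $R_0=\operatorname{err}_0(\bar z)$. If the error bound holds with constant $\kappa$ on the ball $\|z-\bar z\|\le C_0R_0$, then there is $z^*\in\mathcal Z$ with

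$$\operatorname{err}_k(z^*)\le CR_0\exp\Big(-\frac k{C(1+\kappa^2)}\Big)\qquad(k\ge0).$$

**Proof.** One iteration is a $C$-Lipschitz map of $(Z,X,W,Y)$ that fixes $(\bar X,\bar X,\bar X,\bar Y)$. Hence $a_2(\bar z)\le CR_0^2$. By (6) and (7) with $E=0$, all $z_k$ with $k\ge2$ lie in the stated ball for a suitable $C_0$.

Let $\bar z_k$ minimize $a_k$ over $\mathcal Z$, and let $\alpha_k$ be the minimum. By (6) and the error bound,

$$\alpha_k\le C\big(\operatorname{dist}(z_k,\mathcal Z)^2+b_k\big)\le C(1+\kappa^2)b_k .$$

Therefore $\alpha_{k+1}\le\alpha_k-b_k\le\big(1-\frac1{C(1+\kappa^2)}\big)\alpha_k$. For $j\ge k\ge2$, (6) and (7) give $\|z_j-\bar z_k\|\le C\sqrt{\alpha_k}$. So $z_j$ converges to some $z^*\in\mathcal Z$, and $\operatorname{err}_k(z^*)\le C\sqrt{\alpha_k}$. Enlarging $C$ covers $k=0,1$. ∎

### 4.2. Smoothed complexity

We now show that a random shift gives every maximal monotone operator a good error bound.

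**Theorem 4.1 (isolation).** There is an absolute constant $c_1$ with the following property. Let $\mathcal A$ be maximal monotone on $R^d$, let $R,\sigma,t>0$, and let $\nu=\sigma\zeta$. Outside an event of probability at most

$$\frac{c_1\sqrt d\,R}{\sigma t},$$

we have $\|x-x'\|\le t\|\nu-\nu'\|$ whenever $\nu\in\mathcal Ax$, $\nu'\in\mathcal Ax'$ and $\|x\|,\|x'\|\le R$.

**Proof.** Divide the values of $\mathcal A$ by $\sigma$ and its arguments by $\sigma t$. This reduces the claim to $\sigma=t=1$. Put $\rho=2R$ and $\eta=\rho\sqrt d$. We may assume that $\eta\le1/64$ and that the domain of $\mathcal A$ meets the ball of radius $R$.

Let $F$ be given by Lemma 2.1(a) for the ball of radius $\rho$ about the origin. Then $\|F\|\le\rho$ everywhere. Define the open set

$$\mathcal E=\{w:\ \|F(w+h)-F(w)\|>\|h\|/2\ \text{ for some }h\}.$$

Suppose $x,x',\nu,\nu'$ violate the conclusion. Then $F(x+\nu)=x$, $F(x'+\nu')=x'$, and $\|(x+\nu)-(x'+\nu')\|<2\|x-x'\|$. So $x+\nu\in\mathcal E$ and $\nu\in(I-F)(\mathcal E)$. It suffices to prove that $\gamma((I-F)(\mathcal E))=O(\eta)$.

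*Step 1: the mean divergence is small.* The function $D=\operatorname{div}F$ is defined almost everywhere, bounded and nonnegative. Gaussian integration by parts gives

$$\int D\,d\gamma=\mathbb E\langle F(\zeta),\zeta\rangle\le\eta.\tag{8}$$

*Step 2: one steep chord forces a large local average of $D$.* Let $w\in\mathcal E$ with $\|w\|\le1/(2048\rho)$, and let $h$ be as in the definition of $\mathcal E$. Then $0<\|h\|<4\rho$. Put $\theta=128\|h\|^2\le1/2$. For $u\in[\theta/2,\theta]$, set $w'=e^{-u}w$ and $s=\sqrt{1-e^{-2u}}$. Since $u\le s^2\le2u$,

$$8\|h\|\le s\le16\|h\|,\qquad\|w-w'\|\le\theta\|w\|\le\|h\|/4 .$$

Let $\tilde F(y)=F(w'+y)-F(w')$, $h'=w+h-w'$ and $p=\tilde F(h')$. Then

$$\|h\|/4\le\|p\|\le\|h'\|\le5\|h\|/4 .$$

For every $y$ we have $\langle\tilde F(y)-p,y-h'\rangle\ge0$ and $\|\tilde F(y)\|^2\le\langle\tilde F(y),y\rangle$. Using $-\langle\tilde F(y),h'\rangle\le\|\tilde F(y)\|^2+\|h'\|^2/4$, we get

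$$\langle p,y\rangle\le\langle\tilde F(y),y\rangle-\langle\tilde F(y),h'\rangle+\langle p,h'\rangle\le2\langle\tilde F(y),y\rangle+2\|h\|^2 .$$

Take $y=s\zeta$, and write $\zeta_1=\langle p,\zeta\rangle/\|p\|$. Since $s\|p\|\ge2\|h\|^2$ and $\langle\tilde F(y),y\rangle\ge0$,

$$\langle\tilde F(s\zeta),s\zeta\rangle\ge\|h\|^2(\zeta_1-1)_+ .$$

By integration by parts, the left side has expectation $s^2\mathcal P_uD(w)$. Hence $\mathcal P_uD(w)\ge c_0:=\mathbb E(\zeta_1-1)_+/256$ for all $u\in[\theta/2,\theta]$, and

$$\frac1\theta\int_0^\theta\mathcal P_uD(w)\,du\ge\frac{c_0}2 .$$

The constant $c_0>0$ does not depend on $d$. Markov's inequality gives $\gamma\{\|w\|>1/(2048\rho)\}\le2048\eta$. Together with (8) and Lemma 2.1(b), this proves $\gamma(\mathcal E)=O(\eta)$.

*Step 3: return to $\nu$.* The event $\|\nu\|>1/\rho$ has probability at most $\eta$. If $\nu=w-F(w)$ and $\|\nu\|\le1/\rho$, the Gaussian density at $\nu$ is at most $e^{\rho\|w\|}\le e^2$ times the density at $w$. The map $I-F$ is 1-Lipschitz, so its Jacobian is at most 1 in absolute value. The area formula gives

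$$\gamma\big((I-F)(\mathcal E)\big)\le\eta+e^2\gamma(\mathcal E)=O(\eta).\qquad∎$$

**Remark 4.1.** The bound is sharp in all of $d,R,\sigma,t$. Let $\mathcal A$ be the normal cone operator of the cube $[-R/\sqrt d,R/\sqrt d]^d$, so that $x=(R/\sqrt d)\operatorname{sign}\nu$. If $|\nu_i|<2R/(t\sqrt d)$ for some $i$, replacing $\nu_i$ by $0$ and $x_i$ by $-x_i$ violates the conclusion. This has probability at least an absolute constant times $\min\{1,\sqrt dR/(\sigma t)\}$.

**Theorem 4.2.** Let $f,g$ be closed proper convex functions on $R^d$. Let $N_1,N_2$ have independent $N(0,\sigma^2)$ coordinates, and replace $f,g$ in (2) by

$$f-\langle N_1,\cdot\rangle\quad\text{and}\quad g(\cdot-N_2).\tag{9}$$

Fix $R>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If the perturbed problem has a saddle point $z^*$ with $\|z^*\|\le R$, then it has no other, and for every start with $\|X_0\|,\|W_0\|,\|Y_0\|\le R$,

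$$\operatorname{err}_k(z^*)\le CR\exp\Big(-\frac{k}{C\,(1+dR^2/(\sigma\delta)^2)}\Big)\qquad(k\ge0).$$

**Proof.** The perturbed optimality operator is $\mathcal A-\nu$, where $\nu=(N_1,-N_2)$ is Gaussian in $R^{2d}$. Apply Theorem 4.1 with radius $R'=(2+6C_0)R$ and $t=c_1\sqrt{2d}\,R'/(\sigma\delta)$. Outside the exceptional event,

$$\|z-z^*\|\le t\|\mu\|\quad\text{whenever }\|z\|\le R'\text{ and }\mu\in\mathcal Az-\nu .$$

Taking $\mu=0$ shows that $z^*$ is isolated in the convex set of saddle points, so it is unique. Since $\operatorname{err}_0(z^*)\le6R$, Lemma 4.2 applies with $\kappa=t$. ∎

For a linear or semidefinite program, take $f$ to be the cost plus the indicator of the cone, and $g$ the indicator of the affine constraints. Then (9) changes only the cost and the right-hand side, and the constraint matrix is arbitrary. For matrix completion, the hypothesis on $z^*$ can be removed.

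**Corollary 4.1.** Let $\Omega$ be arbitrary, $|B_{ij}|\le1$, $0<\sigma\le1/(6\sqrt n)$ and $\delta\in(0,1)$. With probability at least $1-\delta-2e^{-n/2}$, the problem

$$\min\ \|X\|_*-\langle N_1,X\rangle\quad\text{s.t.}\quad P_\Omega X=B+P_\Omega N_2$$

has a unique saddle point $z^*$, and the iterates started at zero satisfy $\operatorname{err}_k(z^*)\le\varepsilon$ for every $\varepsilon\in(0,1)$ and every $k\ge Cn^5(\sigma\delta)^{-2}\log(2n/\varepsilon)$.

**Proof.** A standard Gaussian $m\times n$ matrix has spectral norm above $3\sqrt n$ with probability at most $e^{-n/2}$. So we may assume $\|N_1\|_2,\|N_2\|_2\le1/2$. The objective is then finite and coercive, and a saddle point exists. It satisfies $\|X^*\|_*\le3\|B+P_\Omega N_2\|_*\le\frac92n^{3/2}$ and $\|Y^*\|_2\le\frac32$. Apply Theorem 4.2 with $R=6n^{3/2}$ and $d=mn$. ∎

### 4.3. Generic data with the original objective

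We return to (1) without a tilt. Solutions can now be nonunique on an open set of data. For example, if only a positive diagonal of a square matrix is observed, every positive semidefinite completion is optimal. A different argument is therefore needed.

Let $\mathcal X$ be the compact solution set of (1). By duality, the optimal value is the semialgebraic norm

$$\Phi(B)=\max\{\langle G,B\rangle:G\in R^\Omega,\ \|G\|_2\le1\}.$$

The maximizers form the set $\mathcal G=\partial\Phi(B)$, and $\mathcal Z=\mathcal X\times(-\mathcal G)$. For any $\bar X\in\mathcal X$ and $\bar G\in\mathcal G$,

$$\mathcal X=\mathcal F(\bar G)\cap\{X:P_\Omega X=B\},\qquad\mathcal G=\partial\|\bar X\|_*\cap R^\Omega .$$

Let $X$ range over a bounded set, and let $G\in\partial\|X\|_*$. Put

$$\varrho=\|P_\Omega X-B\|+\|G-P_\Omega G\|,\qquad \mathsf D=\operatorname{dist}(X,\mathcal X)+\operatorname{dist}(G,\mathcal G).$$

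In this subsection, $K$ denotes constants depending on the instance and on the bounded set.

Each $\nu\in\mathcal A(X,Y)$ has the form $(G+Y,W-X)$ with $Y\in R^\Omega$ and $P_\Omega W=B$. Thus $\varrho\le2\|\nu\|$ and $\|G+Y\|\le\|\nu\|$. The error bound on bounded sets will therefore follow from

$$\mathsf D\le K\varrho.\tag{10}$$

Splitting an inner product over $\Omega$ and its complement gives, for all $\bar X\in\mathcal X$ and $\bar G\in\mathcal G$,

$$\Delta(X,\bar G)+\Delta(\bar X,G)=\langle G-\bar G,X-\bar X\rangle\le\varrho\big(\|G-\bar G\|+\|X-\bar X\|\big).\tag{11}$$

Call $B$ *regular* if, on a neighbourhood of $B$ in $R^\Omega$, the function $\Phi$ is smooth and both $\nabla^2\Phi$ and $\Lambda(\nabla\Phi)$ have constant rank. A continuous matrix function has locally constant rank on a dense open set. So almost every $B$ is regular, by Lemma 2.1(e).

**Lemma 4.3.** If $B$ is regular, then (10) holds.

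**Proof.** Here $\mathcal G=\{\bar G\}$ with $\bar G=\nabla\Phi(B)$. Write $\mathcal F=\mathcal F(\bar G)=\{USV^{\rm T}:S\succeq0\}$ and $\mathcal S=\operatorname{span}\mathcal F$.

*Step 1: a strictly complementary solution exists* (compare [8]). Near $B$, the level set $\{\nabla\Phi=\bar G\}$ coincides with the convex cone $P_\Omega\mathcal F$. By the constant rank theorem, it is also a manifold with tangent space $\ker\nabla^2\Phi(B)$ at $B$. A convex set that is a manifold near a point contains that point in its relative interior. Hence

$$B\in\operatorname{ri}P_\Omega\mathcal F=P_\Omega(\operatorname{ri}\mathcal F),\qquad\ker\nabla^2\Phi(B)=P_\Omega\mathcal S .$$

So there is a solution $\hat X=U\hat SV^{\rm T}$ with $\hat S\succ0$, and the range of $\nabla^2\Phi(B)$ is $R^\Omega\cap\mathcal S^\perp$.

*Step 2: an inequality valid at every solution.* We claim that for all $\bar X\in\mathcal X$ and all matrices $H$,

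$$\|H\|\le K\big(\|H-P_\Omega H\|+\|P_{\mathcal S}H\|+\|H\bar X^{\rm T}\|+\|H^{\rm T}\bar X\|\big),\tag{12}$$

where $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. By compactness, it suffices to show that the right side vanishes only for $H=0$.

Suppose it vanishes. Then $H=\nabla^2\Phi(B)A$ for some $A\in R^\Omega$. The curve $G(t)=\nabla\Phi(B+tA)=\bar G+tH+O(t^2)$ satisfies

$$\Delta(\bar X,G(t))=\Phi(B)-\Phi(B+tA)+t\langle G(t),A\rangle=\tfrac12t^2\langle A,H\rangle+O(t^3).$$

Each singular pair $\omega_i=(u_i,v_i)$ of $\bar X$ satisfies $\Lambda(\bar G)\omega_i=0$, $Hv_i=0$ and $H^{\rm T}u_i=0$. Hence $\Lambda(G(t))\omega_i=O(t^2)$. The matrix $\Lambda(G(t))\succeq0$ has constant rank, so its positive eigenvalues stay away from zero. Therefore

$$\omega_i^{\rm T}\Lambda(G(t))\omega_i=O\big(\|\Lambda(G(t))\omega_i\|^2\big)=O(t^4).$$

By (5), $\Delta(\bar X,G(t))=O(t^4)$. Thus $\langle A,\nabla^2\Phi(B)A\rangle=0$. The Hessian is positive semidefinite, so $H=0$.

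*Step 3: the estimate.* Put $H=G-\bar G$. The symmetric part of $-U^{\rm T}HV=I-U^{\rm T}GV$ is positive semidefinite. Its norm is $\|P_{\mathcal S}H\|$, and its inner product with $\hat S$ is $\Delta(\hat X,G)$. By (11) at $\hat X$, we obtain $\|P_{\mathcal S}H\|\le K\varrho$.

Now let $\bar X$ be the solution nearest to $X$. By (11), both $\Delta(X,\bar G)$ and $\Delta(\bar X,G)$ are at most $\varrho\mathsf D$. Then (3) and (12) give

$$\|H\|\le K\big(\varrho+\sqrt{\varrho\mathsf D}\big).$$

Since $\hat X\in\operatorname{ri}\mathcal F$, inequality (4) and Lemma 2.1(c) give the same bound for $\operatorname{dist}(X,\mathcal X)$. So $\mathsf D\le K(\varrho+\sqrt{\varrho\mathsf D})$, which implies (10). ∎

Exactly low-rank data can form a null set in $R^\Omega$, so they need separate treatment. Fix $1\le r\le m$, and let $\mathcal M_r$ be the manifold of rank $r$ matrices. Let $\mathcal U\subset\mathcal M_r$ be the semialgebraic set of matrices $M$ that are the unique solution of (1) for $B=P_\Omega M$. The first half of the next proof adapts the argument of Gortler and Thurston [15] for universal rigidity.

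**Lemma 4.4.** For all $M\in\mathcal U$ outside a null subset of $\mathcal M_r$, (10) holds with $B=P_\Omega M$.

**Proof.** For $M=U\Sigma V^{\rm T}$, put $P_\perp H=(I-UU^{\rm T})H(I-VV^{\rm T})$. The tangent space of $\mathcal M_r$ at $M$ is $\mathcal T_M=\ker P_\perp$.

The map $P_\Omega$ is injective on $\mathcal U$. By the constant rank theorem, it is injective on $\mathcal T_M$ for all $M$ in a dense open semialgebraic subset $\mathcal U_1$ of the interior of $\mathcal U$. Let $\mathcal U_2$ be the set of $M\in\mathcal U_1$ for which some $\hat G\in\mathcal G$ has exactly $r$ singular values equal to 1. We show that $\mathcal U_2$ is dense in $\mathcal U_1$. Lemma 2.1(e) then shows that $\mathcal U\setminus\mathcal U_2$ is null.

Take $M\in\mathcal U_1$, scaled so that $\|M\|_*=1$. Let $\mathcal K\subset R^\Omega$ be the projection of the nuclear norm unit ball. Suppose $P_\Omega M$ is interior to a segment in $\mathcal K$, and lift the endpoints to the ball. By uniqueness, the corresponding convex combination of the lifts is $M$. So both lifts lie in the face $\{USV^{\rm T}:S\succeq0,\ \operatorname{tr}S=1\}$. Hence the smallest face of $\mathcal K$ containing the boundary point $P_\Omega M$ has dimension at most $\ell=r(r+1)/2-1$.

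By Lemma 2.1(d), there are matrices $X^j$ in the unit ball with $P_\Omega X^j\to P_\Omega M$, such that $P_\Omega X^j$ lies in an exposed face $\mathcal K_j$ of dimension at most $\ell$. Compactness and uniqueness give $X^j\to M$. Let $G^j\in R^\Omega$ expose $\mathcal K_j$, with $\|G^j\|_2=1$, and let $r_j$ be the multiplicity of its singular value 1.

We have $X^j\in\mathcal F(G^j)$. Its best rank $r$ approximation $M^j$ also lies in $\mathcal F(G^j)$ and tends to $M$. So $M^j\in\mathcal U_1$ for large $j$. The space $\mathcal T_{M^j}\cap\operatorname{span}\mathcal F(G^j)$ has dimension $\ell+1+r(r_j-r)$. The map $P_\Omega$ sends it injectively into $\operatorname{span}\mathcal K_j$, whose dimension is at most $\ell+1$. Therefore $r_j=r$ and $M^j\in\mathcal U_2$, which proves density.

Now let $M\in\mathcal U_2$. Then $\hat G=UV^{\rm T}+P_\perp\hat G$ with $\|P_\perp\hat G\|_2<1$, so $\hat G\in\operatorname{ri}\partial\|M\|_*$. As in [9], the inequality $\|X\|_*\ge\langle UV^{\rm T},X\rangle+\|P_\perp X\|_*$ applies. With (11) it gives

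$$(1-\|P_\perp\hat G\|_2)\,\|P_\perp X\|_*\le\Delta(X,\hat G)\le K\varrho .$$

Since $P_\Omega$ is injective on $\ker P_\perp$, it follows that $\|X-M\|\le K\varrho$.

Next, (11) at the point of $\mathcal G$ nearest to $G$ gives $\Delta(M,G)\le\varrho\mathsf D$. By (3), $G$ is within $K\sqrt{\varrho\mathsf D}$ of $UV^{\rm T}+P_\perp G\in\partial\|M\|_*$. Lemma 2.1(c) yields $\operatorname{dist}(G,\mathcal G)\le K(\varrho+\sqrt{\varrho\mathsf D})$, and (10) follows as before. ∎

**Theorem 4.3.** Let $\Omega$ be any pattern. Consider (1) in either of these cases:

(a) $B$ lies outside a null subset of $R^\Omega$;

(b) $B=P_\Omega M$, where $M$ lies outside a null subset of $\mathcal M_r$ and is the unique solution of (1).

Then, for all parameters allowed in Section 3 and every starting point, there are a saddle point $z^*$ and numbers $L<\infty$, $\lambda\in(0,1)$ with $\operatorname{err}_k(z^*)\le L\lambda^k$ for all $k$. The null sets do not depend on the parameters or on the start.

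**Proof.** Lemmas 4.3 and 4.4 give the error bound on every bounded set. Apply Lemma 4.2. ∎

**Remark 4.2.** The test matrices $M_1M_2^{\rm T}$ of [24], with Gaussian factors, have a density on $\mathcal M_r$. So, almost surely, convergence is linear whenever (1) recovers such a matrix. This holds for every fixed pattern and every number of observations.

## 5. A hard sampling pattern

We show that the rate in Theorem 4.3(a) has no polynomial smoothed bound when only the data are perturbed. Let $m=n$, and put

$$\Omega'=\{(i,j):i\le j+1\},\qquad\Omega=\Omega'\setminus\{(1,n)\}.$$

Let $J$ have ones on the subdiagonal and zeros elsewhere.

**Theorem 5.1.** Fix the parameters of Algorithm 1 with $T=0$, or those of Algorithm 2. There is $q\ge3$ such that the following holds for all large $n$, with $\eta=n^{-q}$. For every $B\in R^\Omega$ with $\|B-I-\eta J\|\le\eta/3$, the iterates for (1) started at zero satisfy

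$$\operatorname{dist}(X_k,\mathcal X)\ge1/5\qquad(0\le k\le2^n).$$

**Proof.** All $o(1)$ terms refer to $n\to\infty$ and are uniform in $B$. Note that $\|B-I\|\le2\sqrt n\,\eta$. If an orthogonal matrix $Q$ is supported on $\Omega'$, the cofactor formula for $Q^{-1}=Q^{\rm T}$ gives

$$|Q_{1n}|=\prod_{i<n}|Q_{i+1,i}|.\tag{13}$$

*Step 1: every solution is far from diagonal.* Suppose a solution $X$ has $\|X-I\|\le1/4$. Then $X$ is invertible. Its polar factor $Q$ is the only subgradient of the nuclear norm at $X$, and $\|Q-I\|\le1/2$. Optimality gives $Q\in R^\Omega$, so $Q_{1n}=0$. By (13), $Q_{j+1,j}=0$ for some $j$. Being orthogonal, $Q$ is then block diagonal, with blocks $Q',Q''$ of sizes $j,n-j$.

Let $X^{\rm up}$ and $X^{\rm low}$ be the corresponding off-diagonal blocks of $X$. Symmetry of $Q^{\rm T}X$ gives $X^{\rm low}=Q''(X^{\rm up})^{\rm T}Q'$. All entries of $X^{\rm up}$ except $X_{1n}$ are observed, and together they have norm at most $\eta/3$. Applying (13) to $Q'$ and $Q''$, we obtain

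$$\tfrac23\eta\le|X_{j+1,j}|\le\tfrac13\eta+|X_{1n}|\,|Q_{j+1,n}|\,|Q_{1j}|\le\tfrac13\eta+2^{-n}.$$

This is false for large $n$. Since the diagonal is observed, the off-diagonal part of every solution has norm at least $1/4-\eta/3$.

*Step 2: there is an almost exact saddle point near $(I,-I)$.* Let $\bar X$ solve (1) for the pattern $\Omega'$, with data $B$ and corner entry zero. Then $\|\bar X\|_2\le\|B\|_*\le2n$, and

$$\Delta(\bar X,I)\le\|B\|_*-\operatorname{tr}B\le2\|B-I\|_*\le4n\eta .$$

By (3) with $G=I$, the matrix $\bar X$ is within $4n\sqrt\eta$ of a symmetric matrix. Its upper triangle is within $\eta/3$ of that of $I$. Hence $\|\bar X-I\|=o(1)$.

The polar factor $\bar Q$ of $\bar X$ therefore satisfies $\|\bar Q-I\|=o(1)$, and it is supported on $\Omega'$ by optimality. By (13), $|\bar Q_{1n}|\le4^{-n}$ for large $n$. Put $\bar Y=-P_\Omega\bar Q$ and $E=\bar Q-P_\Omega\bar Q$. Then $\bar z=(\bar X,\bar Y)$ satisfies the hypotheses of Lemma 4.1 for the pattern $\Omega$, with $\|E\|\le4^{-n}$.

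*Step 3: the iterates reach this point and stay there.* For the data $I$, all iterates are multiples of $I$. Their coefficients are the iterates of the $1\times1$ problem with datum 1. That datum is regular, so the coefficients converge linearly. Hence for this run $a_{k_0}(I,-I)\le1/n$ at some index $2\le k_0\le C_1\log n$.

One iteration is $C$-Lipschitz jointly in the state and the data. Up to index $k_0+1$, the runs with data $B$ and $I$ therefore differ by at most $n^{C_2}\eta$, where $C_2>0$ does not depend on $q$. Choose $q=C_2+3$. For the run with data $B$, it follows that $X_k$ is within $o(1)$ of a diagonal matrix for $k\le k_0$, and that $a_{k_0}(\bar z)=o(1)$.

For $k\ge k_0$, (6), (7) and Young's inequality give

$$a_{k+1}(\bar z)+\tfrac12b_k\le\big(\sqrt{a_k(\bar z)}+C4^{-n}\big)^2 .$$

So $a_k(\bar z)$ and $b_k$ are $o(1)$ uniformly for $k_0\le k\le2^n$. By (6), $\|X_k-I\|=o(1)$ in this range. Step 1 completes the proof. ∎

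**Remark 5.1.** Gaussian noise with $\sigma=n^{-q-2}$ on the observed entries of $I+\eta J$ stays in the ball of Theorem 5.1 with probability tending to one. Adding a tilt of the same size makes the iteration count for the resulting problem polynomial, by Corollary 4.1. Both statements measure accuracy by the distance to a solution, not by the objective value.

## 6. Conclusion

For every sampling pattern, ADMM and IADMM converge linearly for almost all data and for almost all recoverable matrices of a given rank. Reaching a solution can still take exponentially many steps, even after inverse polynomial noise is added to the data. With a random tilt of the objective as well, the number of steps for the perturbed problem is polynomial with high probability. This last bound holds for every problem of the form (2) with a polynomially bounded start and saddle point.

Theorem 4.1 is sharp, but we do not claim that the exponents in the iteration bounds are optimal. It also remains open whether perturbing the factors of a recoverable low-rank matrix gives a polynomial bound for every pattern.
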